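# The Price of Risk Sensitivity in Non-Parametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Bhore and Ghosh showed that bandits evaluated by *Cumulative Prospect Theory* (CPT), with known arm-dependent noise, obey the same Eluder-dimension regret bound as risk-neutral bandits. We ask whether the *minimax* regrets also agree. They do not: risk sensitivity makes a small Eluder dimension necessary.

For every non-linear probability weight, every sufficiently large noise bound and every convex class of mean rewards, we prove a regret lower bound in terms of the Eluder dimension. Regret $\widetilde O(\sqrt T)$ is possible if and only if this dimension is polylogarithmic, and regret $o(T^{2/3})$ forces it to be finite. The exponents are sharp, as shown by monotone classes whose risk-neutral regret is zero.

We also determine the regret for $L$-Lipschitz concave means on the unit ball of $\mathbb R^d$. For every weight at uniform distance $\kappa$ from the identity, it is
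$$\widetilde\Theta\Big(\sqrt T+\min\Big\{\kappa T,\ (\kappa L^{d-1})^{\frac1{d+4}}\,T^{\frac{d+2}{d+4}}\Big\}\Big).$$
Thus any probability distortion brings the curse of dimensionality back into convex bandits.

## 1 Introduction

Structure in the mean reward is what makes bandits with many arms learnable. Some structure lets a learner predict the reward of every arm, as in linear and kernel models. Other structure, such as concavity, only helps it locate the best arm. This distinction matters when arms are ranked by a risk measure such as CPT [22].

Consider insurance plans $1,2,\ldots$ with increasing coverage, whose expected payoffs are known to decrease. A risk-neutral agent chooses plan 1 and has nothing to learn. Now let each plan pay its mean $m$ plus or minus a known amount $z\le m$, with equal probabilities. Under the Tversky–Kahneman weight with parameter $0.5$, the plan is worth about $m-0.29z$. If $z$ falls with coverage about as fast as the risk premium requires, any plan can be the best one. The agent must then learn the whole mean function.

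Gopalan et al. [12] study CPT in finite-armed and linear bandits. Dey, Bhore and Ghosh [7] treat a general mean class with known arm-dependent noise. Their algorithm `NPCB` matches the Eluder-dimension bound of Russo and Van Roy [20], and they conclude that risk sensitivity has no order-wise cost. This compares two upper bounds. For kernel classes the comparison is informative, since Ma and Scarlett [18] prove a nearly matching risk-neutral lower bound under Gaussian noise. In general, however, a large Eluder dimension does not make a risk-neutral bandit hard [4]. Bounded concave functions have infinite Eluder dimension and still admit regret $\widetilde O(\sqrt T)$ [9]. This leads to our question:

> *Can a CPT learner, like a risk-neutral one, have small regret on a class of large Eluder dimension?*

For convex classes the answer is no, and we quantify the loss.

### 1.1 Summary of contributions

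**A converse to the Eluder bound:** Theorem 2 is a lower bound for each convex class. It characterizes the convex classes with $\widetilde O(\sqrt T)$ CPT regret and identifies $T^{2/3}$ as the threshold below which the Eluder dimension must be finite.

**Sharpness:** Monotone classes attain every exponent in this converse, although their risk-neutral regret is zero (Theorem 4).

**Concave CPT bandits:** Theorem 5 gives the minimax regret jointly in the horizon, the distortion and the Lipschitz constant, up to logarithms. It covers every weight, including discontinuous ones. To our knowledge, earlier results give only the risk-neutral $\sqrt T$ lower bound and, by discretization, the Lipschitz upper rate $T^{(d+1)/(d+2)}$ [16].

## 2 Problem Formulation

We use the known-noise model of [7], on a measurable action space $\mathcal A$. The mean reward $f^*$ lies in a known class $\mathcal F$ of measurable functions $\mathcal A\to[-1,1]$. A *noise profile of amplitude* $s\ge1$ is a probability kernel $\nu=(\nu_a)_{a\in\mathcal A}$ whose laws have mean zero and support in $[-s,s]$. The learner knows $\nu$. In round $t$ it chooses $a_t$ and observes $f^*(a_t)+\xi_t$, where $\xi_t\sim\nu_{a_t}$ given the past.

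A *weight* is a nondecreasing $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. With $\xi\sim\nu_a$, the CPT value of arm $a$ at mean $m$ is
$$\mathcal V_a(m)=\int_0^\infty w\big(\mathbb P(m+\xi>z)\big)\,dz-\int_0^\infty w\big(\mathbb P(m+\xi\le -z)\big)\,dz .$$
The *distortion* of $w$ is $\kappa=\sup_p|w(p)-p|$. We call $w$ *non-linear* if $w(p)/p$ is not constant on $(0,1)$. Every continuous weight other than the identity is non-linear.

We use two facts:
$$0\le \mathcal V_a(m')-\mathcal V_a(m)\le 2(m'-m)\qquad(m\le m'),\tag{1}$$
$$|\mathcal V_a(m)-m|\le 2s\kappa.\tag{2}$$
The first is the translation stability of [7, 12]. For the second, replace $w$ by the identity. The value becomes $m$, and the integrands change by at most $\kappa$ on a set of total length at most $2s$.

**Minimax CPT Regret.** Put
$$R(T)=\sum_{t=1}^T\Big(\sup_a\mathcal V_a(f^*(a))-\mathcal V_{a_t}(f^*(a_t))\Big),\qquad \mathfrak R_T(\mathcal F)=\sup_\nu\ \inf_{\text{policy}}\ \sup_{f^*\in\mathcal F}\mathbb E\,R(T).$$
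The outer supremum is over profiles of amplitude $s$ and is taken separately for each horizon. Policies may be randomized and may depend on $\nu$ and $T$. The known-noise guarantee of [7] is uniform over profiles, so $\mathfrak R_T$ is the quantity it controls.

## 3 CPT Sampled Elimination (`CPT-SE`)

One algorithm supplies the upper bounds needed to show that our lower bounds are sharp.

**Design Philosophy.** Each phase estimates the mean at all surviving arms and then discards arms of low CPT value. Estimation uses only surviving arms, because other arms may be costly. The survivors can form an arbitrary set, so we sample them at random. For a finite set $S'$ and estimates $\hat f$, write
$$\mathrm{Keep}(S',\hat f,\varepsilon)=\Big\{a\in S':\mathcal V_a(\hat f(a))\ge\max_{b\in S'}\mathcal V_b(\hat f(b))-4\varepsilon\Big\}.$$

**Algorithm 1 (`CPT-SE`).** *Input:* a finite $S\subseteq\mathcal A$, a number $\theta\in(0,1]$, and positive integers $n_1,n_2,\ldots$

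1. Set $S_1=\mathrm{Keep}(S,0,1)$ and $\ell=1$.
2. Set $\varepsilon_\ell=2^{-\ell}$, $m_\ell=\lceil 8s^2\log(2T^2)/(\theta\varepsilon_\ell)^2\rceil$ and $Q=S_\ell$.
3. While $Q\ne\emptyset$, run the following *batch*.
   - Draw $2n_\ell$ arms independently and uniformly from $Q$. Pull each $m_\ell$ times and record its average reward.
   - Let $\mathcal C$ consist of the $f\in\mathcal F$ that are within $\theta\varepsilon_\ell/2$ of all these averages.
   - For each $a\in Q$ such that $\{f(a):f\in\mathcal C\}$ fits in a closed interval of length $2\varepsilon_\ell$, let $\hat f(a)$ be the midpoint of such an interval and remove $a$ from $Q$.
4. Set $S_{\ell+1}=\mathrm{Keep}(S_\ell,\hat f,\varepsilon_\ell)$, increase $\ell$, and return to Step 2.

The analysis uses a two-scale form of the star number [10, 14]. A finite $X\subseteq\mathcal A$ is an *$(\varepsilon,\theta)$-star at $f$* if every $x\in X$ has a *witness* $g\in\mathcal F$ with
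$$|g(x)-f(x)|>\varepsilon,\qquad |g(y)-f(y)|\le\theta\varepsilon\quad\text{for all }y\in X\setminus\{x\}.$$
The *gap* of $a\in S$ is its loss in true CPT value relative to the best arm of $S$.

**Proposition 1 (Regret of `CPT-SE`).** Let $k\ge1$. Suppose that for each $\ell\le k$, every $(\varepsilon_\ell,\theta)$-star at $f^*$ consisting of arms of $S$ with gap at most $16\varepsilon_\ell$ has at most $n_\ell$ points. Then the expected sum of gaps over $T$ rounds is at most
$$8+8T\varepsilon_k+\frac{Cs^2}{\theta^2}\log(2T)\log(2|S|)\sum_{\ell\le k}\frac{n_\ell}{\varepsilon_\ell},$$
where $C$ is a numerical constant.

**Computational Complexity.** For the classes of Section 5, the ranges in Step 3 are values of finite convex programs. Constructing $S$ requires searching over the known noise profile. Our claims concern regret only.

## 4 Main Results

**Complexity Measure:** An arm $a$ is *$\varepsilon$-independent* of $a_1,\ldots,a_k$ if some $f,\tilde f\in\mathcal F$ satisfy $\sum_j(f(a_j)-\tilde f(a_j))^2\le\varepsilon^2$ and $|f(a)-\tilde f(a)|>\varepsilon$. The *Eluder dimension* $\dim_E(\mathcal F,\varepsilon)$ is the supremum of the lengths of sequences in which, for one $\varepsilon'\ge\varepsilon$, each arm is $\varepsilon'$-independent of the earlier arms [20]. A class is *convex* if it is closed under convex combinations.

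### 4.1 A lower bound for every convex class

**Theorem 2 (Eluder lower bound).** For every non-linear weight $w$ there are $s_0,c,C>0$, depending only on $w$, with the following property. Let $s\ge s_0$, let $\mathcal F$ be convex, and let $\varepsilon\in(0,1]$. Then, for all $T\ge1$,
$$\mathfrak R_T(\mathcal F)+\sqrt T\ \ge\ c\,\sqrt{\frac{T\,\min\{\dim_E(\mathcal F,\varepsilon),\,(\varepsilon^2T)^{1/3}\}}{\log(2T)}}.\tag{3}$$
Moreover, every positive integer $n\le\dim_E(\mathcal F,\varepsilon)$ satisfies
$$n\ \le\ C\sum_{k\ge1:\ 2^k\le 8n^3/\varepsilon^2}\Big(1+\frac{\mathfrak R_{2^k}(\mathcal F)^2}{2^k}\Big).\tag{4}$$

*Proof Strategy:* Average the $2n$ functions that witness an Eluder sequence, obtaining $f_0\in\mathcal F$. By convexity, $\mathcal F$ contains an ellipsoid around $f_0$, and this ellipsoid has information gain of order at least $n$. A risk-neutral learner may be able to ignore it, because $f_0$ may have an obvious best arm. We choose noise whose CPT premium cancels $f_0$ exactly. What remains is a linear bandit, to which we apply the hard instances of [18].

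### 4.2 What small regret requires

**Corollary 3.** Under the assumptions of Theorem 2:

- **(a)** $\mathfrak R_T=\widetilde O(\sqrt T)$ if and only if $\dim_E(\mathcal F,\varepsilon)$ is bounded by a polynomial in $\log(2/\varepsilon)$.
- **(b)** If $\mathfrak R_T=O(T^\alpha)$ with $\frac12<\alpha<\frac23$, then $\dim_E(\mathcal F,\varepsilon)=O\big(\varepsilon^{-(2\alpha-1)/(2-3\alpha)}\big)$.
- **(c)** If $\mathfrak R_T=o(T^{2/3})$, then the Eluder dimension and the sup-norm covering number are finite at every scale.

**Remark (Comparison with `NPCB`).** By Lemma 9, a polylogarithmic Eluder dimension implies a polylogarithmic log-covering number. So on a convex class, the guarantee of [7, Theorem 1] is $\widetilde O(\sqrt T)$ whenever any algorithm achieves that rate uniformly over profiles.

**Remark (The assumptions).** Some lower bound on $s$ is needed when the distortion is small. By (2), an arm whose mean always exceeds all others by $4s\kappa$ is always optimal, whatever the Eluder dimension. Convexity is also needed, as Appendix D.1 shows.

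## 5 Special cases: Monotone & Concave CPT bandits

### 5.1 Monotone CPT bandits

For $p\in(0,\infty]$, let $\mathcal M_p$ be the convex class of nonincreasing $f$ on $\mathcal A=\{1,2,\ldots\}$ with $0\le f(a)\le a^{-1/p}$. Arm 1 always has the highest mean, so the risk-neutral regret is zero.

**Theorem 4 (Monotone CPT regret).** Let $w$ be non-linear and fix $s\ge s_0$. For finite $p$,
$$\dim_E(\mathcal M_p,\varepsilon)\ge\varepsilon^{-p}-1,\qquad \mathfrak R_T(\mathcal M_p)=\widetilde\Theta\big(T^{\frac{2p+1}{3p+2}}\big).$$
For $p=\infty$, the Eluder dimension is infinite for every $\varepsilon<1$, and $\mathfrak R_T=\widetilde\Theta(T^{2/3})$.

The relation $\alpha=(2p+1)/(3p+2)$ is equivalent to $p=(2\alpha-1)/(2-3\alpha)$. Hence the exponent in Corollary 3(b) cannot be lowered, and the exponent $2/3$ in Corollary 3(c) cannot be raised.

### 5.2 Concave CPT bandits

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. For $L\ge1$, let $\mathcal F_{d,L}$ be the class of $L$-Lipschitz concave functions $\mathbb B\to[-1,1]$. The next result needs no condition on the weight.

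**Theorem 5 (Concave CPT regret).** Let $s=1$, let $w$ have distortion $\kappa$, and put
$$\Phi=\sqrt T+\min\Big\{\kappa T,\ (\kappa L^{d-1})^{\frac1{d+4}}\,T^{\frac{d+2}{d+4}}\Big\}.$$
For all $T\ge1$,
$$c_d\,\Phi\ \le\ \mathfrak R_T(\mathcal F_{d,L})\ \le\ C_d\,\Phi\,\log^C(2LT),$$
where $C$ is numerical and $c_d,C_d>0$ depend only on $d$.

For $\kappa>0$, put $T_1=\kappa^{-(d+3)/2}L^{(d-1)/2}$. There are three regimes.

| Horizon | Minimax CPT regret, up to logarithms | Attained by |
|---|---|---|
| $T\le\kappa^{-2}$ | $\sqrt T$ | maximizing the mean |
| $\kappa^{-2}\le T\le T_1$ | $\kappa T$ | maximizing the mean |
| $T\ge T_1$ | $(\kappa L^{d-1})^{1/(d+4)}\,T^{(d+2)/(d+4)}$ | `CPT-SE` |

In the middle regime, risk dominates the regret, yet knowing the noise laws does not improve the worst-case rate.

**Remark (No Lipschitz bound).** For $d\ge2$, let $L\to\infty$ in the lower bound. Bounded concave means then have CPT regret at least $c_d\kappa T$, although their risk-neutral regret is $\widetilde O(\sqrt T)$ [9].

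*Proof Strategy:* The lower bound bends the mean inside a shell of thickness about $\kappa/L$ and hides a peak in one of many disjoint caps. For the upper bound, (2) confines the means of surviving arms to an interval of length $O(\kappa+\varepsilon)$. A centroid argument turns a star on these arms into a strictly concave configuration. A volume-product argument bounds its size by $\widetilde O(\sqrt{\kappa+\varepsilon}\,L^{(d-1)/2}\varepsilon^{-d/2})$.

## 6 Conclusion

A known risk premium can cancel the part of a mean function that made its maximizer easy to find. On convex classes, this makes a small Eluder dimension necessary for fast CPT learning. On concave means, it changes the horizon exponent from $1/2$ to $(d+2)/(d+4)$. The exact logarithmic factors and the dependence of the constants on $d$ remain open.

## A Other Related Works

Risk-neutral bandit learnability is characterized in [6, 13] by fractional covers of near-optimal arms. Foster et al. [10] give Eluder-type lower bounds for contextual bandits. Our problem has no contexts and a fixed action set.

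The closest lower bound is that of Ma and Scarlett [18]. We borrow their optimal-design instances and their use of effective dimension to control information gain. The determinant argument for Eluder sequences comes from [15]. Our additions are the cancellation by noise, the passage to arbitrary convex classes, and the sharp exponents.

Risk-neutral convex bandits have regret $\mathrm{poly}(d)\,\widetilde O(\sqrt T)$ [1, 9], and recent lower bounds sharpen the dependence on dimension [19]. Cardoso and Xu [5] study risk-averse convex bandits in which every realized loss is convex, so the risk objective stays convex. We constrain only the mean. Simchowitz et al. [21] study adaptive sup-norm estimation of univariate convex functions.

The leave-one-out step in Proposition 1 is the sampling argument of [11], also familiar from active learning [14]. The elimination rule adapts that of `CPT-BPE` [7]. Disjoint caps are a classical device [8]. Lemma 11 adapts the idea of Arya, da Fonseca and Mount [2] of pairing primal and dual regions through the Mahler volume.

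## B Technical Details for the Lower Bounds

Let $U$ have density $u(z)=8\cos^2(4\pi z)$ on $[-\frac18,\frac18]$. A profile is *smoothed* if each $\nu_a$ is the law of $Z_a+U$, where $Z_a$ takes finitely many values and is independent of $U$.

**Lemma 6 (Cancelling a mean function).** In each case below there is a smoothed profile such that
$$\mathcal V_a(m)=\lambda\,(m-f_0(a))+c_0\tag{5}$$
for all $a$ and all stated $m$, with $c_0$ constant.

- **(a)** Here $\kappa>0$, the measurable function $f_0$ takes values in $[1-\kappa/8,1]$, and $m\in[\frac78,1]$. Amplitude 1 suffices, and $\lambda=1$.
- **(b)** Here $w$ is non-linear, the measurable function $f_0$ takes values in $[-1,1]$, and $m\in[-1,1]$. The amplitude $s_0$ and the slope $\lambda>0$ depend only on $w$.

*Proof.* In both constructions the reward density consists of non-overlapping translates of $u$ with fixed masses, each staying on one side of zero. The parts of the CPT integrals over these translates are constant. On the intervals between them, the integrands are piecewise constant.

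(a) Choose $p_1\in(0,1)$ with $|w(p_1)-p_1|\ge\kappa/2$. Let $Z=\sigma(Y-p_1)$, where $Y$ is Bernoulli$(p_1)$ and $\sigma\in[\frac14,\frac12]$. Then $|Z+U|\le\frac58$, so rewards are positive. The value is
$$m+\sigma\,(w(p_1)-p_1)+\text{const}.$$
The middle term covers an interval of length at least $\kappa/8$. Choose $\sigma$ as an affine function of $f_0(a)$ to obtain (5).

(b) Choose $0<p_2<p_1<1$ with $b:=w(p_1)/p_1-w(p_2)/p_2\ne0$. Then $w(p_1)>0$. Put $\lambda=w(p_1)+w(1-p_1)$ and $\tau=2\lambda/|b|$. For $\sigma\in[0,\tau]$, let $Z$ take the values
$$z_0=-\frac{6+\tau}{1-p_1},\qquad z_1=\frac{3+\sigma}{p_1},\qquad z_2=z_1+\frac{3+\tau-\sigma}{p_2}$$
with probabilities $1-p_1$, $p_1-p_2$ and $p_2$. It has mean zero and is bounded in terms of $w$. Up to a constant, the value is
$$w(1-p_1)(m+z_0)+w(p_1)(m+z_1)+w(p_2)(z_2-z_1)=\lambda m+b\sigma+\text{const}.$$
The term $b\sigma$ covers an interval of length $2\lambda$. Again choose $\sigma$ affine in $f_0(a)$. ∎

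Shifted bounded densities have infinite relative entropy, so we work with Hellinger affinity. Put $J=80$.

**Lemma 7 (Change of measure).** Fix a smoothed profile and a policy. Let $\mathbb P_0$ and $\mathbb P_g$ be the laws of the interaction under the means $f_0$ and $f_0+g$. Suppose an event $E$ is determined by $a_1,\ldots,a_T$, and $\sum_t g(a_t)^2\le\beta$ on $E$. Then $|\mathbb P_0(E)-\mathbb P_g(E)|\le\sqrt{2J\beta}$.

*Proof.* We may assume $J\beta<1$. Since $\int((\sqrt u)')^2=16\pi^2$,
$$\int\sqrt{u(z)u(z-y)}\,dz=1-\tfrac12\big\|\sqrt u-\sqrt{u(\cdot-y)}\big\|_2^2\ge1-Jy^2 .$$
By Cauchy–Schwarz, the same bound holds for any finite mixture of translates of $u$.

Condition on the policy's internal randomness. Stop just before the first pull that would make $\sum g(a_t)^2$ exceed $\beta$, or after round $T$. The stopped history determines $E$.

Let $q_t,q_t'$ be the two conditional reward densities, and put $\rho_t=\int\sqrt{q_tq_t'}\ge1-Jg(a_t)^2$. The conditional densities $\sqrt{q_tq'_t}/\rho_t$ define a third law on stopped histories. The affinity $\rho$ of the two original stopped laws equals the expectation of $\prod_t\rho_t$ under this third law. Hence $\rho\ge1-J\beta$. Their total variation distance is at most $\sqrt{1-\rho^2}\le\sqrt{2J\beta}$. ∎

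**Lemma 8 (A hidden peak).** Let $H$ be a random function with finitely many realizations, each satisfying $f_0+H\in\mathcal F$ and $\sup_aH(a)\ge\Delta>0$. Suppose a smoothed profile satisfies (5) at all values of these means. If
$$\sup_a\mathbb E\,H(a)^2\le\frac{\Delta^2}{D},\qquad D\ge8,\qquad T\Delta^2\le\frac{D}{64J},$$
then every policy has expected regret at least $\lambda T\Delta/8$ on some realization.

*Proof.* Put $\beta=2T\Delta^2/D$ and $E_g=\{\sum_tg(a_t)^2\le\beta\}$. Run the policy under $f_0$, independently of $H$. By Markov's inequality, some realization $g$ has $\mathbb P_0(E_g)\ge\frac12$. Lemma 7 gives $\mathbb P_g(E_g)\ge\frac14$. On $E_g$, we have $\sum_tg(a_t)\le\sqrt{T\beta}\le T\Delta/2$. By (5), the regret there is at least $\lambda T\Delta/2$. ∎

## C Omitted Proofs from Sections 3 and 4

### C.1 Proof of Proposition 1 (Regret of `CPT-SE`)

For the analysis, let the algorithm continue past round $T$. A block of $m_\ell$ pulls is *accurate* if its average is within $\theta\varepsilon_\ell/2$ of the true mean. By Hoeffding's inequality, the first $T$ blocks are all accurate with probability at least $1-1/T$.

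Suppose $S'$ contains a best arm of $S$ and $|\hat f-f^*|\le\varepsilon$ on $S'$. By (1), $\mathrm{Keep}(S',\hat f,\varepsilon)$ retains that arm and contains only arms of gap at most $8\varepsilon$. In particular, all gaps in $S_1$ are at most 8, so the failure event contributes at most 8. As long as all blocks are accurate, $f^*\in\mathcal C$. By induction, all gaps in $S_\ell$ are then at most $16\varepsilon_\ell$.

Fix $\ell\le k$ and a batch that starts with all earlier blocks accurate. Let $x_1,\ldots,x_{2n_\ell}$ be its draws, and let $x_0$ be another independent uniform draw from $Q$. Call an index $i$ *exposed* if some $g\in\mathcal F$ satisfies
$$|g(x_i)-f^*(x_i)|>\varepsilon_\ell,\qquad |g(x_j)-f^*(x_j)|\le\theta\varepsilon_\ell\quad(j\ne i).$$
The exposed indices carry distinct arms that form a star, so there are at most $n_\ell$ of them. By symmetry, index 0 is exposed with probability below $\frac12$. If the batch is accurate and $x_0$ remains in $Q$, then index 0 is exposed.

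Let $Y_b$ equal $|Q|$ after $b$ batches of phase $\ell$ if all blocks so far are accurate, and zero otherwise. We have shown that $\mathbb EY_b\le2^{-b}|S|$. The expected number of batches of this phase that start after only accurate blocks is therefore
$$\sum_{b\ge0}\mathbb P(Y_b\ge1)\le\log_2|S|+3.$$
Each costs at most $2n_\ell m_\ell\cdot16\varepsilon_\ell$. Outside the failure event, each round after phase $k$ costs at most $8\varepsilon_k$. Summing proves the bound. ∎

### C.2 Proof of Theorem 2 (Eluder lower bound)

**An ellipsoid inside the class.** Take an Eluder sequence $a_1,\ldots,a_n$ at a scale $\varepsilon'\ge\varepsilon$, with witnesses $f_i,\tilde f_i$. Define
$$f_0=\frac1{2n}\sum_{i=1}^n(f_i+\tilde f_i),\qquad \phi(a)=\frac1{2n}\big(f_i(a)-\tilde f_i(a)\big)_{i\le n}\in\mathbb R^n.$$
Then $\|\phi(a)\|\le1$. For $\|v\|\le1$, convexity gives
$$f_0+\langle v,\phi\rangle=\frac1n\sum_i\Big(\frac{1+v_i}2f_i+\frac{1-v_i}2\tilde f_i\Big)\in\mathcal F.$$
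Fix the profile of Lemma 6(b) for $f_0$.

Let $\mathcal X$ be the closure of $\phi(\mathcal A)$. For a distribution $\pi$ on $\mathcal X$ and $N\ge1$, put
$$\Sigma_\pi=\mathbb E_\pi[xx^\top],\qquad \Gamma(N)=\max_\pi\log\det(I+N\Sigma_\pi).$$
By compactness and Carathéodory's theorem, there is a finitely supported maximizer $\pi_N$. The function $\Gamma$ is nondecreasing, and $\Gamma(1)\le1$.

**Its information gain is large.** Put $\eta=\varepsilon/(2n)$ and $W_i=\eta^2I+\sum_{j<i}\phi(a_j)\phi(a_j)^\top$. With $e_i$ the coordinate vectors, the Eluder property gives
$$e_i^\top W_ie_i\le2\Big(\frac{\varepsilon'}{2n}\Big)^2,\qquad \langle e_i,\phi(a_i)\rangle^2>\Big(\frac{\varepsilon'}{2n}\Big)^2.$$
By Cauchy–Schwarz, $\phi(a_i)^\top W_i^{-1}\phi(a_i)>\frac12$. Thus $\det W_{i+1}\ge\frac32\det W_i$. Taking $\pi$ uniform on the sequence yields
$$\Gamma(4n^3/\varepsilon^2)\ge n\log\tfrac32.\tag{6}$$

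**Regret controls effective dimension.** This step follows [18]. Write $\Sigma=\Sigma_{\pi_N}$, $W=\Sigma+I/N$ and $D_N=\operatorname{tr}(W^{-1}\Sigma)$. First-order optimality gives $x^\top W^{-1}x\le D_N$ on $\mathcal X$. The $\pi_N$-average of the left side is $D_N$, so equality holds on the support of $\pi_N$.

Suppose $D_N\ge8$ and $T\ge N$. Put $\Delta^2=D_N/(64JT)$, draw $x\sim\pi_N$, and set
$$v=\frac{\Delta}{D_N}W^{-1}x,\qquad H=\langle v,\phi\rangle .$$
Since $W^{-2}\preceq NW^{-1}$, we have $\|v\|^2\le N\Delta^2/D_N\le1$. Also $\sup_aH(a)\ge\langle v,x\rangle=\Delta$. Since $\Sigma\preceq W$,
$$\mathbb EH(a)^2=\frac{\Delta^2}{D_N^2}\,\phi(a)^\top W^{-1}\Sigma W^{-1}\phi(a)\le\frac{\Delta^2}{D_N}.$$
Lemma 8 gives $\mathfrak R_T\ge\frac{\lambda}{64}\sqrt{TD_N/J}$. In all cases, therefore,
$$D_N\le8+C\,\mathfrak R_T^2/T\qquad(T\ge N).\tag{7}$$

**Summing over scales.** Let $y_1,\ldots,y_n$ be the eigenvalues of $N\Sigma_{\pi_N}$. For $N\ge2$, using $\pi_N$ as a candidate at level $N/2$ gives
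$$\Gamma(N)-\Gamma(N/2)\le\sum_i\log\frac{1+y_i}{1+y_i/2}\le\sum_i\frac{y_i}{1+y_i}=D_N .$$
Choose $K$ with $4n^3/\varepsilon^2\le2^K<8n^3/\varepsilon^2$. By (6),
$$n\log\tfrac32\le1+\sum_{k=1}^KD_{2^k}.\tag{8}$$
Applying (7) with $T=N=2^k$ proves (4).

For (3), let $\mu$ be the minimum appearing there. If $\mu<2$, the claim holds for small $c$. Otherwise take $n=\lfloor\mu/2\rfloor\ge\mu/4$, so that $2^K\le T$. Apply (7) at horizon $T$ to each term of (8). This gives $\mu\le C\log(2T)(1+\mathfrak R_T^2/T)$, which implies (3). ∎

### C.3 Proof of Corollary 3

We first record an elementary covering bound.

**Lemma 9.** If $\dim_E(\mathcal F,\varepsilon)\le D$ with $D\ge1$, then $\mathcal F$ has a sup-norm $\varepsilon$-cover by at most $\lceil2\sqrt D/\varepsilon\rceil^D$ of its members.

*Proof.* Take a maximal sequence of successively $\varepsilon$-independent arms. It has length $k\le D$. By maximality, two functions whose value vectors on this sequence are within Euclidean distance $\varepsilon$ are within $\varepsilon$ everywhere. Partition $[-1,1]^k$ into cubes of side at most $\varepsilon/\sqrt D$ and choose one function per occupied cube. ∎

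Let $1\le n\le\dim_E(\mathcal F,\varepsilon)$ and apply (4).

- Under the regret bound in (a), we get $n\le C\log^{C}(2n/\varepsilon)$, so $n$ is polylogarithmic in $2/\varepsilon$.
- Under (b), we get $n\le C(n^3/\varepsilon^2)^{2\alpha-1}$. Rearranging gives $n^{4-6\alpha}\le C\varepsilon^{-(4\alpha-2)}$.
- Under (c), the right side of (4) is $o(n)$ for fixed $\varepsilon$, so $n$ is bounded. Lemma 9 then gives a finite cover.

For the converse in (a), put $D=\max\{1,\dim_E(\mathcal F,1/T)\}$. Take the cover of Lemma 9 at scale $1/T$, and let $S$ contain one $1/T$-optimal arm for each member. By (1), $S$ contains a $5/T$-optimal arm for every $f^*$. Also $\log|S|=O(D\log(2DT))$.

Set $\theta=D^{-1/2}$. If $\varepsilon_\ell\ge1/T$, any $D+1$ points of an $(\varepsilon_\ell,\theta)$-star would form an Eluder sequence at scale $\varepsilon_\ell$. So we may take $n_\ell=D$. Proposition 1 with $\varepsilon_k$ of order $T^{-1/2}$ gives regret $\widetilde O(D^3\sqrt T)$. ∎

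## D Omitted Proofs from Section 5

### D.1 Proof of Theorem 4 (Monotone CPT regret)

**Lower bounds.** The functions $i^{-1/p}\mathbf 1\{a\le i\}$ and $i^{-1/p}\mathbf 1\{a<i\}$ belong to $\mathcal M_p$. They agree before arm $i$ and differ there by $i^{-1/p}$. This proves the claims about the Eluder dimension. Apply (3) with $\varepsilon=T^{-1/(3p+2)}$, or with $\varepsilon=\frac12$ when $p=\infty$.

**A finite set of arms.** For each $m\in\frac1T\mathbb Z\cap[0,1]$ and $v\in\frac1T\mathbb Z\cap[-s-2,s+1]$, put into $S$ the smallest arm $b$ with $\mathcal V_b(m)\ge v$, if there is one. Then $|S|=O(sT^2)$.

Given $f$ and $a$, round $f(a)$ down to $m$, and round $\mathcal V_a(m)$ down to $v$. The selected arm satisfies $b\le a$, so $f(b)\ge m$. By (1),
$$\mathcal V_b(f(b))\ge v\ge\mathcal V_a(f(a))-3/T.$$

**Stars.** Let $x_1<\cdots<x_n$ be an $(\varepsilon,\frac12)$-star at $f$, and let $1<j<n$. If the witness for $x_j$ lies above $f$ there, monotonicity gives $f(x_{j-1})-f(x_j)>\varepsilon/2$. If it lies below, then $f(x_j)-f(x_{j+1})>\varepsilon/2$. In either case $f(x_{j-1})-f(x_{j+1})>\varepsilon/2$. Hence
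$$\frac\varepsilon2\Big\lfloor\frac n4\Big\rfloor\le f(x_{\lceil n/2\rceil})\le(n/2)^{-1/p}.$$
Thus $n=O(\varepsilon^{-q})$, where $q=p/(p+1)$, or $q=1$ if $p=\infty$.

Proposition 1 gives regret $\widetilde O(T\varepsilon_k+\varepsilon_k^{-q-1})$. Taking $\varepsilon_k$ of order $T^{-1/(q+2)}$ gives the exponent $(q+1)/(q+2)$, as claimed. ∎

**Remark (Convexity is needed).** The threshold functions $\mathbf 1\{a\le i\}$ have infinite Eluder dimension at every scale below 1, but their stars have at most one point on each side of the threshold (compare [17]). The same set $S$ and Proposition 1 give CPT regret $\widetilde O(\sqrt T)$ for this non-convex class.

### D.2 Lower bound in Theorem 5

**The term $\sqrt T$.** Use noise $U$ at every arm and the means $f_\pm(x)=\frac12\pm\Delta\langle e_1,x\rangle$, where $\Delta=(32JT)^{-1/2}$. Rewards are positive, so the CPT value is the mean plus a constant.

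Let $E=\{\sum_t\langle e_1,a_t\rangle\le0\}$. The regret is at least $T\Delta$ on $E$ under $f_+$, and on $E^c$ under $f_-$. Lemma 7 with $\beta=4T\Delta^2$ gives $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12$. Hence $\mathfrak R_T\ge T\Delta/4$.

**Disjoint caps.** Now suppose $\kappa>0$. Put $h=\kappa/16$ and $\rho=2h/L\le\frac18$, and let $0<\Delta\le h/1024$. Write $x=r\omega$, with $\|\omega\|=1$ and $r=1-\rho+\rho v$. Define
$$F(x)=1-h\,v_+^2,\qquad v_+=\max\{v,0\}.$$
This function is concave and $L$-Lipschitz on $\mathbb B$.

Take a point $x_j$ with coordinates $(v_j,\omega_j)$, where $v_j\in[\frac12,1]$. Its tangent affine function $\tau_j$ satisfies
$$\tau_j(x)-F(x)=h\big(v_+^2-2v_jv+v_j^2\big)+\tfrac12Lv_jr\,\|\omega-\omega_j\|^2 .$$
Both terms are nonnegative, and the first is at least $h/4$ when $v<0$. So every point of the cap $\{\tau_j-F<\Delta\}$ has $v\ge0$, hence $r\ge\frac12$, and
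$$|v-v_j|<\sqrt{\Delta/h},\qquad\|\omega-\omega_j\|<\sqrt{8\Delta/L}.$$

Choose a $2\sqrt{\Delta/h}$-separated subset of $[\frac12,1]$ with at least $\frac14\sqrt{h/\Delta}\ge8$ points. Choose a maximal $2\sqrt{8\Delta/L}$-separated subset of the unit sphere. Their product gives $K$ disjoint caps, where
$$K\ge\max\big\{8,\ c_d(\kappa L^{d-1})^{1/2}\Delta^{-d/2}\big\}.$$

**The hard instances.** Put $H_j=(F-\tau_j+\Delta)_+$. These functions have disjoint positivity sets and maximum $\Delta$. Hence
$$f_0:=F-\sum_jH_j=\min\{F,\tau_1-\Delta,\ldots,\tau_K-\Delta\}.$$
The function $f_0+H_j$ is the same minimum with the term $\tau_j-\Delta$ omitted. All these functions lie in $\mathcal F_{d,L}$ and take values in $[1-\kappa/8,1]$.

Use Lemma 6(a), and let $H$ be uniform on $H_1,\ldots,H_K$. Then $\mathbb EH(a)^2\le\Delta^2/K$. For a small enough $c'_d>0$, the choice
$$\Delta=c'_d\min\big\{\kappa,\ (\kappa L^{d-1}/T^2)^{1/(d+4)}\big\}$$
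satisfies $\Delta\le h/1024$ and $T\Delta^2\le K/(64J)$. Lemma 8 with $D=K$ gives $\mathfrak R_T\ge T\Delta/8$. Together with the $\sqrt T$ bound, this proves the lower bound. ∎

### D.3 Stars of concave functions

We use two classical facts.

- **Centroid inequality [3].** If $G\subset\mathbb R^d$ is nonempty, compact and convex, with centroid $\bar g$ in its affine hull, then $-\frac1d(G-\bar g)\subseteq G-\bar g$. Consequently, an affine function $A\ge0$ on $G$ satisfies $A(\bar g)\ge\max_GA/(d+1)$.
- **Volume product [2, Lemma 5].** If a convex body $M\subset\mathbb R^d$ has the origin in its interior, its polar $M^\circ=\{z:\langle z,v\rangle\le1\text{ for all }v\in M\}$ satisfies $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\ge c_d>0$.

Every $f\in\mathcal F_{d,L}$ has a supergradient of norm at most $L$ at each point of $\mathbb B$. Indeed, $x\mapsto\sup_{z\in\mathbb B}(f(z)-L\|x-z\|)$ is a concave $L$-Lipschitz extension to $\mathbb R^d$.

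Call triples $(x_j,y_j,g_j)\in\mathbb B\times\mathbb R\times L\mathbb B$ *$\delta$-strictly concave* if
$$B_{ji}:=y_j+\langle g_j,x_i-x_j\rangle-y_i\ge\delta\qquad\text{for all }i\ne j.$$

**Lemma 10 (From stars to strict concavity).** Let $\theta=1/(3d+3)$. Every $(\varepsilon,\theta)$-star at $f$ in $\mathcal F_{d,L}$ has a subset $\{x_j\}$ of at least half its size such that $(x_j,f(x_j),g_j)$ is $\theta\varepsilon$-strictly concave for suitable $g_j$.

*Proof.* Write $y_j=f(x_j)$, and let $f_j$ be the witness for $x_j$. Keep at least half the points so that the differences $f_j(x_j)-y_j$ have a common sign. We may assume at least two points remain.

Suppose the sign is negative. Let $g_j\in L\mathbb B$ be a supergradient of $f_j$ at $x_j$. For $i\ne j$,
$$y_i-\theta\varepsilon\le f_j(x_i)\le y_j-\varepsilon+\langle g_j,x_i-x_j\rangle.$$
Thus $B_{ji}\ge(1-\theta)\varepsilon\ge\theta\varepsilon$.

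Suppose the sign is positive. Fix $j$, and define
$$A_k(g)=y_j+\langle g,x_k-x_j\rangle-y_k+2\theta\varepsilon,\qquad G=\{g\in L\mathbb B:A_k(g)\ge0\text{ for all }k\}.$$
For $i\ne j$, take a supergradient $g\in L\mathbb B$ of $f_i$ at $x_j$. Since $f_i(x_j)\le y_j+\theta\varepsilon$,
$$A_k(g)\ge f_i(x_k)-y_k+\theta\varepsilon\qquad\text{for every }k.$$
Hence $g\in G$ and $A_i(g)\ge\varepsilon$. Let $g_j$ be the centroid of $G$. The centroid inequality gives, for all $i\ne j$,
$$B_{ji}=A_i(g_j)-2\theta\varepsilon\ge\frac{\varepsilon}{d+1}-2\theta\varepsilon=\theta\varepsilon.\qquad∎$$

**Lemma 11 (Counting).** Let $0<\delta\le h\le2$. If $n$ triples are $\delta$-strictly concave and their values $y_j$ lie in an interval of length $h$, then
$$n\le C_d\,h^{1/2}L^{(d-1)/2}\delta^{-d/2}\log(4L/h).$$

*Proof.* Split the triples into groups indexed by $\Lambda=h,2h,4h,\ldots$ The first group has $\|g_j\|\le h$, and each later group has $\Lambda/2<\|g_j\|\le\Lambda$. There are $O(\log(4L/h))$ nonempty groups, each with $\Lambda\le2L$. Fix one, of size $n'$. All indices below belong to it.

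Since $B_{jk}+B_{kj}=\langle g_j-g_k,x_k-x_j\rangle>0$ for $j\ne k$, the points $x_j$ are distinct and so are the slopes $g_j$. Define
$$M_j=\operatorname{conv}\Big(\mathbb B\cup\Big\{\pm\frac{g_j}h\Big\}\cup\Big\{\frac{g_j-g_k}{B_{kj}}:k\ne j\Big\}\Big),$$
$$P_j=x_j+M_j^\circ,\qquad Q_j=g_j-\tfrac\delta2M_j .$$
The volume-product inequality gives
$$\operatorname{vol}(P_j)\operatorname{vol}(Q_j)\ge c_d\,\delta^d.\tag{9}$$

*The sets $P_j$ have small total volume.* Put $\tau_j(x)=y_j+\langle g_j,x-x_j\rangle$ and $\psi=\min_j\tau_j$. Every $z\in M_j^\circ$ satisfies
$$\|z\|\le1,\qquad|\langle g_j,z\rangle|\le h,\qquad\langle g_j-g_k,z\rangle\le B_{kj}.$$
The last inequalities say that $\psi=\tau_j$ on $P_j$. Since the slopes are distinct, the $P_j$ have disjoint interiors. They lie in $[-2,2]^d$, and on them $\psi$ takes values in a common interval $I$ of length $3h$.

On any coordinate line, the concave function $\psi$ has at most two monotone pieces. So the integral of $|\partial_i\psi|\,\mathbf 1\{\psi\in I\}$ along a line in direction $e_i$ is at most $6h$. By Fubini's theorem,
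$$\sum_j\|g_j\|\operatorname{vol}(P_j)\le\int_{[-2,2]^d}\|\nabla\psi\|\,\mathbf 1\{\psi\in I\}\le6d\,4^{d-1}h.$$
For the later groups this gives
$$\sum_j\operatorname{vol}(P_j)\le C_d\,h/\Lambda.\tag{10}$$
For the first group, (10) follows from $P_j\subseteq[-2,2]^d$.

*The sets $Q_j$ have small total volume.* We claim that
$$\tfrac\delta2\langle v,x_i-x_j\rangle\le B_{ji}\qquad(v\in M_j,\ i\ne j).\tag{11}$$
It suffices to check the generators of $M_j$.

- For $v\in\mathbb B$, the left side is at most $\delta\le B_{ji}$.
- For $v=\pm g_j/h$, use $|\langle g_j,x_i-x_j\rangle|\le B_{ji}+h$. Since $\delta\le h$, the left side is at most $(B_{ji}+\delta)/2\le B_{ji}$.
- For $v=(g_j-g_k)/B_{kj}$, use $\langle g_j-g_k,x_i-x_j\rangle=B_{ji}+B_{kj}-B_{ki}\le B_{ji}+B_{kj}$, where $B_{ii}=0$. Since $\delta\le B_{kj}$, the left side is again at most $(B_{ji}+\delta)/2$.

By (11), at every $g\in Q_j$ the index $j$ maximizes $y_i-\langle g,x_i\rangle$ over $i$. Since the $x_j$ are distinct, the $Q_j$ have disjoint interiors. Every generator of $M_j$ has norm at most $2\Lambda/\delta$, so $Q_j\subseteq2\Lambda\mathbb B$. Therefore
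$$\sum_j\operatorname{vol}(Q_j)\le C_d\,\Lambda^d.\tag{12}$$

Combining (9), (10) and (12) by Cauchy–Schwarz gives $(n')^2\delta^d\le C_d\,h\Lambda^{d-1}$. Sum over the groups. ∎

### D.4 Upper bound in Theorem 5

**Maximizing the mean.** Theorem 1 of [9] applies to convex losses from a convex body to $[0,1]$, with conditionally mean-zero noise satisfying $\mathbb E[e^{\xi_t^2}\mid\text{past},a_t]\le2$. It gives regret at most $d^{3.5}\sqrt T\,\mathrm{polylog}(T,d,1/\delta)$ with probability at least $1-\delta$. Apply it to the loss $(1-f^*)/2$, whose noise is bounded by $\frac12$, with $\delta$ polynomially small in $T$. By (2),
$$\mathfrak R_T\le C_d\sqrt T\log^C(2T)+4\kappa T.$$
This proves the upper bound unless $\kappa>0$ and
$$\varepsilon_*:=(\kappa L^{d-1}/T^2)^{1/(d+4)}\le\kappa.$$
Assume both conditions. Then $\varepsilon_*^{d+4}\ge\varepsilon_*/T^2$, so $\varepsilon_*\ge T^{-1/2}$.

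**A finite set of arms.** Partition $\mathbb B$ into at most $(C_dLT)^d$ cells of diameter at most $1/(LT)$. For each cell and each $m\in\frac1T\mathbb Z\cap[-1,1]$, put into $S$ an arm of the cell that maximizes $\mathcal V_a(m)$ over the cell to within $1/T$.

Given $f$ and $a$, choose $m$ within $1/T$ of $f(a)$, and let $b$ be the selected arm in the cell of $a$. Then $|f(b)-m|\le2/T$. By (1),
$$\mathcal V_b(f(b))\ge\mathcal V_b(m)-4/T\ge\mathcal V_a(m)-5/T\ge\mathcal V_a(f(a))-7/T.$$
So restricting to $S$ adds at most 7 to the regret. No regularity of the noise across arms is needed.

**Applying `CPT-SE`.** By (2), the means of arms with gap at most $16\varepsilon_\ell$ lie in an interval of length $\min\{2,16\varepsilon_\ell+4\kappa\}$. Take $\theta=1/(3d+3)$. By Lemmas 10 and 11, Proposition 1 applies with
$$n_\ell=\Big\lceil C_d\,(\kappa+\varepsilon_\ell)^{1/2}L^{(d-1)/2}\varepsilon_\ell^{-d/2}\log(4L/\varepsilon_\ell)\Big\rceil .$$

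Choose $k\ge1$ with $\varepsilon_*/2\le\varepsilon_k\le\varepsilon_*$. The quantities $(\kappa+\varepsilon_\ell)^{1/2}\varepsilon_\ell^{-d/2-1}$ at least double from one phase to the next. Since $\varepsilon_*\le\kappa$,
$$\sum_{\ell\le k}\frac{n_\ell}{\varepsilon_\ell}\le C_d\log(2LT)\,(\kappa L^{d-1})^{1/2}\varepsilon_*^{-d/2-1}=C_d\log(2LT)\,T\varepsilon_* .$$
Proposition 1 now gives
$$\mathfrak R_T\le C_d\log^3(2LT)\,(\kappa L^{d-1})^{\frac1{d+4}}\,T^{\frac{d+2}{d+4}}.\qquad∎$$
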